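# The most expensive river: flow variability and the long-run cost of sediment replenishment under random observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dam traps sediment and also reshapes the flow that removes it. We ask which flow regime makes sediment replenishment most expensive in the long run when the mean transport rate $\bar S$ is fixed. The setting is the regime-switching model of Yoshioka (2020), with unit storage capacity and Poisson observations of intensity $\lambda$. Over all irreducible finite Markov chains, we find the supremum of the optimal cost in closed form. It is approached by periodic floods that just empty the reach. Reversible chains behave differently. Among them, the steady flow is the most expensive for all cost coefficients if and only if $\bar S\ge\lambda$. For arbitrary parameters, we determine the worst reversible cost within a factor $67/64$, and the worst cost with at most two regimes exactly. Below a critical transport rate, at which the optimal threshold of the steady river peaks, an intermittent flow is strictly more expensive than the steady one.

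## 1. Introduction

### 1.1 Problem background

Flow regulation often flattens the hydrograph, and the lost variability is a central concern in river restoration (Poff et al., 1997). Yoshioka (2020) modeled one restoration measure, sediment replenishment, as a stochastic control problem. A Markov chain of flow regimes erodes a sediment stock. A manager visits at Poisson times, may refill the stock at a cost, and is penalized while it is empty. That paper solves the steady river exactly and treats one regime-switching river numerically.

The model lets us ask whether flattening the flow is itself costly. **Among all rivers with the same mean transport rate, which one is the most expensive to maintain?** The answer also tells the manager what budget is sufficient when only the mean is known.

### 1.2 Mathematical background

Control at Poisson times was studied by Wang (2001), and for Lévy inventories by Pérez et al. (2018) and Noba and Yamazaki (2022). Barron (2015) computes costs for a fluid inventory in a given Markovian environment. The sediment model has been extended to execution delay (Yoshioka and Yaegashi, 2020), jump-driven erosion (Yoshioka et al., 2020a, 2020b), and uncertainty about a reference model (Yoshioka et al., 2020b; Yoshioka and Tsujimura, 2021). The closest comparison between rivers is in Yoshioka et al. (2020b), where the long-run cost is computed along a one-parameter family of stable processes. We know of no earlier result that maximizes this cost over flows with a given mean.

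Our question is analogous to the first conjecture of Ross (1978), proved by Rolski (1981): at a given mean arrival rate, a constant rate minimizes the mean delay in a single-server queue. Related assertions can fail (Heyman, 1982; Shmalo, 2026), and more variable demand can lower the cost of a newsvendor (Ridder et al., 1998). Worst-case inventory analysis under moment constraints goes back to Scarf (1958).

We use two classical ideas. One is the spectral representation of killing times of reversible chains (Keilson, 1979). The other is to add a multiple of a quadratic constraint to a quadratic objective, as in the S-procedure (Pólik and Terlaky, 2007).

### 1.3 Our contribution

Let $c>0$ and $d>0$ be the proportional and fixed replenishment costs. If $(c+d)\bar S\ge1$, all the worst-case costs below equal 1, the cost of abandoning the reach. Otherwise we prove the following.

1. Over all rivers with mean $\bar S$, the supremum of the optimal long-run cost is
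$$\bar S\Big(c+d+\lambda^{-1}\big(1-e^{-\lambda(1/\bar S-c-d)}\big)\Big).$$
It strictly exceeds the cost of the steady river (Proposition 3).
2. If $\bar S\ge\lambda$, no reversible river is more expensive than the steady one, whatever its number of regimes. If $\bar S<\lambda$, this fails for small $c$ and $d$ (Proposition 5).
3. The supremum over reversible rivers always lies between an explicit value $\hat u(\bar S)$ and $\frac{67}{64}\hat u(\bar S)$. Over rivers with at most two regimes it equals $\hat u(\bar S)$ (Proposition 6).

The second result points in the opposite direction to Ross's conjecture. It does not follow from the spectral theorem and Jensen's inequality alone, because the policy biases the regime in which each replenishment cycle starts. The spectral weights of the cost then have no evident sign. Our main tool is a quadratic constraint on this bias that holds for any number of regimes (Proposition 4).

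### 1.4 Organization of this paper

Section 2 states the model. Section 3 treats the solvable rivers, then all rivers, then reversible rivers. Section 4 evaluates the formulas, and Section 5 concludes.

## 2. Mathematical model

### 2.1 Un-controlled dynamics

A *river* consists of an irreducible Markov chain $(\alpha_t)_{t\ge0}$ on $\{1,\dots,I\}$ and transport rates $S_i\ge0$. The chain has switching rates $\nu_{i,j}$, generator $Q$, and stationary distribution $p$. Set
$$\bar S=\sum_ip_iS_i>0,\qquad A_t=\int_0^tS_{\alpha_s}\,\mathrm ds .$$
We call $A_t$ the cumulative transport capacity. Without replenishment, the storage is $Y_t=(Y_0-A_t)^+\in[0,1]$.

The river is *steady* if $I=1$, and *reversible* if $p_i\nu_{i,j}=p_j\nu_{j,i}$ for all $i\ne j$. All two-regime rivers are reversible. So are all rivers whose discharge moves only between adjacent classes.

### 2.2 Controlled dynamics

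The observation times $\tau_1<\tau_2<\cdots$ form a Poisson process of intensity $\lambda>0$, independent of $\alpha$. At $\tau_n$ the manager sees the regime and the storage, and supplies $\eta_n\in\{0,1-Y_{\tau_n}\}$. The *threshold policy* $\theta$ replenishes exactly when $Y_{\tau_n}\le\theta$, regardless of the regime.

### 2.3 Performance index and value function

With $\chi$ denoting an indicator, the cost up to time $T$ is
$$C_T=\int_0^T\chi_{\{Y_s=0\}}\,\mathrm ds+\sum_{\tau_n\le T}\big(c\eta_n+d\chi_{\{\eta_n>0\}}\big).$$
The value function $\Phi$ is the infimum of $\mathbb E\int_0^\infty e^{-\delta t}\,\mathrm dC_t$ over policies. The optimal long-run cost is $u=\limsup_{\delta\downarrow0}\delta\Phi$. Our results hold for every initial state, and also with $\liminf$ in this definition. We study
$$U(\bar S)=\sup\{u:\text{rivers with mean }\bar S\},\qquad U_{\rm rev}(\bar S)=\sup\{u:\text{reversible rivers with mean }\bar S\}.$$
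Never replenishing shows that $u\le1$.

We use two standard facts. First, the discounted cost equals $\delta\int_0^\infty e^{-\delta T}\mathbb EC_T\,\mathrm dT$. Hence $u\le\limsup_T\mathbb EC_T/T$ for any policy, and $u\ge J$ if $\mathbb EC_T\ge JT-o(T)$ uniformly over policies.

Second, $\Phi$ is unchanged if the manager also knows the whole past of $\alpha$. Indeed, the Bellman operator at observation times is a contraction with modulus $\lambda/(\lambda+\delta)$. By the strong Markov property, its fixed point bounds the cost of every non-anticipating policy from below. A policy depending only on $(\alpha_{\tau_n},Y_{\tau_n})$ attains it.

### 2.4 Optimality equation

For functions $\Psi_i$ on $[0,1]$, put $G_i(y)=\Psi_i(y)-\Psi_i(1)-c(1-y)-d$. The ergodic optimality equation is
$$J+S_i\chi_{\{y>0\}}\Psi_i'+\sum_{j\ne i}\nu_{i,j}(\Psi_i-\Psi_j)+\lambda G_i^+-\chi_{\{y=0\}}=0. \tag{1}$$
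Suppose that a bounded measurable $\Psi$ solves (1), with $\Psi_i\in C^1[0,1]$ whenever $S_i>0$. Dynkin's formula gives $\mathbb EC_T\ge JT-2\sup|\Psi|$ for every policy. It gives $\mathbb EC_T\le JT+2\sup|\Psi|$ for the policy that replenishes where $G_i\ge0$. Thus $u=J$.

## 3. Mathematical analysis

### 3.1 Exactly solvable rivers

For $0<S<1/(c+d)$, let $\bar y(S)\in(0,1)$ be the unique solution of
$$(1-\bar y)e^{-\lambda\bar y/S}=\frac{dS}{1-cS}, \tag{2}$$
and set
$$u_0(S)=cS+\frac{dS}{1-\bar y(S)},\qquad \gamma(S)=\frac1{1-cS}-\frac{\lambda\bar y(S)}S .$$
Put $u_0(S)=1$ for $S\ge1/(c+d)$. Yoshioka (2020) derived $\bar y$ and $u_0$ as the threshold and cost of the steady river, and observed that $\bar y$ is unimodal. We need this observation in the following form.

***Proposition 1***

*There is a unique $S^*\in(0,1/(c+d))$ with $\gamma(S^*)=0$. Below $S^*$, $\gamma$ is negative and $\bar y$ is strictly increasing. Above $S^*$, $\gamma$ is positive and $\bar y$ is strictly decreasing.*

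**(Proof of Proposition 1)**

Put $\xi=1/S-c\in(d,\infty)$. Then $\gamma=(\xi+c)(1/\xi-\lambda\bar y)$, and (2) reads $\lambda\bar y(\xi+c)=\log((1-\bar y)\xi/d)$. Differentiation gives
$$\Big(\frac1{1-\bar y}+\lambda(\xi+c)\Big)\frac{\mathrm d\bar y}{\mathrm d\xi}=\frac1\xi-\lambda\bar y .$$
Thus $\mathrm d\bar y/\mathrm d\xi$ has the sign of $\gamma$. At any zero of $\lambda\bar y\xi-1$, the derivative of this function is $\lambda\bar y>0$. It therefore has at most one zero.

The function is negative near $\xi=d$, where $\bar y\to0$. It is positive for large $\xi$. Otherwise, along a sequence $\xi\to\infty$, we would have $\bar y\to0$ with $\lambda\bar y(\xi+c)$ bounded, while the logarithm diverges. ∎

The cost per unit transport, $u_0(S)/S=c+d/(1-\bar y(S))$, therefore also peaks at $S^*$. Define
$$S_0=\max\{\bar S,S^*\},\qquad \hat u(\bar S)=\bar S\,\frac{u_0(S_0)}{S_0}. \tag{3}$$
Then $\hat u(\bar S)=u_0(\bar S)$ for $\bar S\ge S^*$, and $\hat u(\bar S)>u_0(\bar S)$ for $\bar S<S^*$.

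***Proposition 2***

*The steady river with rate $\bar S$ has $u=u_0(\bar S)$. If $\bar S<S^*$, some two-regime river with mean $\bar S$ has $u=\hat u(\bar S)$.*

**(Proof of Proposition 2)**

First let the river be steady with $(c+d)\bar S\ge1$. A supply $\eta$ costs at least $\eta/\bar S$. The storage is positive for a time at most $(1+\sum_{\tau_n\le T}\eta_n)/\bar S$ before $T$. Hence $C_T\ge T-1/\bar S$ and $u=1$.

Next take a wet regime 1 and a dry regime 2, with $S_2=0$. Write $\nu_1=\nu_{1,2}$ and $\nu_2=\nu_{2,1}$. Then
$$\bar S=\frac{S_1\nu_2}{\nu_1+\nu_2},\qquad\text{and we put}\qquad S_e=\frac{S_1(\lambda+\nu_2)}{\lambda+\nu_1+\nu_2}.$$
We allow $\nu_1=0$, which is the steady case. Assume $(c+d)S_e<1$, and set $\theta=\bar y(S_e)$, $k=d/(1-\theta)$, $h=\lambda/S_e$ and $J=(c+k)\bar S$. Define
$$G_1(y)=\begin{cases}(k/h)\big(e^{h(\theta-y)}-1\big),&y\le\theta,\\ k(\theta-y),&y\ge\theta.\end{cases}$$
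This function is $C^1$, and $G_1(1)=-d$. Using (2), we find
$$G_1'+k+hG_1^+=0,\qquad \lambda G_1(0)=1-(c+k)S_e>0. \tag{4}$$
Define $G_2$ by $\nu_2(G_2-G_1)+\lambda G_2^+=\chi_{\{y=0\}}$. Then $G_2(1)=-d$ and
$$G_1-G_2=\frac{\lambda G_1^+-\chi_{\{y=0\}}}{\lambda+\nu_2}.$$
Take $\Psi_1=G_1-cy$ and $\Psi_2=G_2-cy-J/\nu_2$, which agrees with the notation of Section 2.4. Equation (1) holds in regime 2 by construction. In regime 1 its left side is
$$S_1\Big[c+k+\chi_{\{y>0\}}(G_1'-c)+\frac{\lambda G_1^+-\chi_{\{y=0\}}}{S_e}\Big],$$
which vanishes by (4). Hence $u=J=\bar S\,u_0(S_e)/S_e$.

The case $\nu_1=0$ gives the first assertion. As $\nu_1,\nu_2>0$ vary, the ratio
$$\frac{\bar S}{S_e}=\frac{\nu_2(\lambda+\nu_1+\nu_2)}{(\nu_1+\nu_2)(\lambda+\nu_2)}$$
takes every value in $(0,1)$. If $\bar S<S^*$, we can thus arrange $S_e=S^*$ with the prescribed mean. ∎

From now on we assume $(c+d)\bar S<1$ unless stated otherwise. In the remaining case $U=U_{\rm rev}=u_0=1$.

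### 3.2 Full problem

***Proposition 3***

*Let $(c+d)\bar S<1$, and put $K=c+d$ and $\omega=1/\bar S-K$. Then*
$$U(\bar S)=\bar S\Big(K+\frac{1-e^{-\lambda\omega}}\lambda\Big)>u_0(\bar S). \tag{5}$$

**(Proof of Proposition 3)**

Let $W$ be exponential with rate $\lambda$. The middle expression in (5) equals $\bar S\,\mathbb E\min\{W+K,1/\bar S\}$.

*Upper bound.* Put $T_n=\inf\{t:A_t\ge n\}$ and $\Delta_n=T_{n+1}-T_n$ for $n\ge0$. Let $T_n+W_n$ be the first observation after $T_n$. Replenish at that time if $W_n\le\omega$ and $W_n<\Delta_n$, and at no other time. This policy is non-anticipating, so Section 2.3 allows us to use it.

A replenishment in $[T_n,T_{n+1})$ keeps the storage positive until $T_{n+1}$. The cost of this interval is therefore at most
$$\Delta_n\chi_{\{W_n>\omega\}}+(W_n+K)\chi_{\{W_n\le\omega\}}.$$
This also holds when $\Delta_n\le W_n\le\omega$, since the cost is then at most $\Delta_n$.

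Given the path of $\alpha$, each $W_n$ has the law of $W$. Summing over $n\le A_T$ gives
$$\mathbb EC_T\le\mathbb P(W>\omega)\,\mathbb ET_{\lfloor A_T\rfloor+1}+(\mathbb EA_T+1)\,\mathbb E\big[(W+K)\chi_{\{W\le\omega\}}\big].$$
The Markov property gives $\mathbb ET_{\lfloor A_T\rfloor+1}\le T+O(1)$, and $\mathbb EA_T/T\to\bar S$. Hence $u\le\bar S\,\mathbb E\min\{W+K,1/\bar S\}$.

*Lower bound.* Fix a small $\beta>0$ and put $D_\beta=(1+\beta)/\bar S-\beta$. Let the chain run cyclically through $n$ flood regimes and then $n$ dry regimes. Each flood regime has transport rate $(1+\beta)/\beta$ and exit rate $n/\beta$. Each dry regime has transport rate 0 and exit rate $n/D_\beta$. The mean transport rate is $\bar S$.

In a given cycle, let $E$ be the event that the flood has capacity at least 1 and contains no observation. Let $D$ be the length of the following dry spell, and $W$ the wait from its start to the next observation. On $E$, the dry spell starts with an empty reach. It then costs at least $\min\{D,W+K\}$ under every policy. The renewal–reward theorem yields
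$$u\ge\frac{\bar S}{1+\beta}\,\mathbb P(E)\,\mathbb E\min\{D,W+K\}.$$
As $n\to\infty$, we have $\mathbb P(E)\to e^{-\lambda\beta}$ and $D\to D_\beta$ in $L^1$. Letting $\beta\downarrow0$ proves the equality in (5).

*Strict inequality.* Put $x=\lambda\omega<\lambda/\bar S$. In the steady river, the threshold policy 0 costs $(K+1/\lambda)/(1/\bar S+1/\lambda)$. Since $e^{-x}<1/(1+x)$,
$$1-U=\frac{x-1+e^{-x}}{\lambda/\bar S}<\frac{x^2}{(1+x)\lambda/\bar S}<\frac{x}{1+\lambda/\bar S}\le1-u_0 .$$
∎

***Remark 1***

The policy in the upper bound needs only $\bar S$ and the record of $A$. The lower bound holds even for a manager who knows the future flow. Given the flow record, neither an identified switching matrix nor a perfect forecast lowers the worst-case cost.

### 3.3 Reversible rivers

#### 3.3.1 Cost of a threshold policy

With $S_0$ from (3), set
$$\theta=\bar y(S_0),\quad\sigma=1-\theta,\quad k=\frac d\sigma,\quad\gamma=\gamma(S_0)\ge0,\quad a=\frac{\lambda\theta}{S_0},\quad\ell=\frac{\lambda\sigma}{S_0},\quad\mu=\frac\ell{1+\ell}.$$
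These constants satisfy
$$\hat u(\bar S)=(c+k)\bar S,\qquad a+\gamma=\frac1{1-cS_0},\qquad k=\Big(\frac1{S_0}-c\Big)e^{-a},\qquad (S_0-\bar S)\gamma=0. \tag{6}$$
We also put
$$F(s)=1-(1+as)e^{-as},\qquad \bar F=1+(a-1)^+e^a,\qquad P(v)=\frac76+\frac{2v}3+\frac3{2v}.$$
The function $F$ decreases to 0 on $[-1,0]$ and increases to 1 on $[0,\infty)$. Hence $0\le F\le\bar F$ on $[-1,\infty)$. The arithmetic–geometric mean inequality gives
$$P(v)\ge\frac{19}6,\qquad P(v)\ge2+\frac v2\qquad(v>0). \tag{7}$$

Let $J$ be the long-run average cost of the threshold policy $\theta$ in a river with mean $\bar S$, so that $u\le J$. The regimes at successive replenishments form a Markov chain with a positive transition matrix. By the Markov renewal–reward theorem, $J$ is the stationary mean cost of a cycle divided by its mean duration. Likewise, $\bar S$ is the mean capacity of a cycle divided by its mean duration.

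*To bound $J$, we may assume that all $S_i$ are positive.* Indeed, replace $S_i$ by $(1-\beta)S_i+\beta\bar S$ with $0<\beta\le1/2$. This preserves the mean and reversibility. Use the same chain and observations for all $\beta$, and start a cycle at time 0.

The value of $A$ at a switching time has no atom outside 0. Thus $A$ almost surely has no flat piece at level $\sigma$ or 1. The cost, duration and final regime of the cycle therefore converge almost surely as $\beta\downarrow0$. The durations are dominated by the first observation time after $A$ reaches 2, which is integrable. So the transition matrices, their stationary laws and the cycle means converge, and hence so does $J$.

***Proposition 4***

*Let the river be reversible, with all $S_i>0$ and $(c+d)\bar S<1$. There are real numbers $m_j$, $\varepsilon_j$ and $s_j>-1$, for $1\le j\le I$, with $\sum m_j^2=1$, such that the following holds. With $v_j=\ell(1+s_j)$ and subscripts omitted,*
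$$J=(c+k-kZ)\bar S, \tag{8}$$
*where*
$$Z=\sum\frac{F(s)\,m(m+\varepsilon)+\gamma\big[s(1-e^{-as})m^2+\mu s^2m^2-se^{-as}m\varepsilon\big]}{1+v}, \tag{9}$$
*and*
$$R:=\sum\frac{P(v)\varepsilon^2+\mu s\,m\varepsilon}{1+v}\le0. \tag{10}$$
*If $I\le2$, then $m_j(m_j+\varepsilon_j)\ge0$ for each $j$.*

**(Proof of Proposition 4)**

*Step 1: one cycle.* Use $A$ as the clock. In this clock, the chain has generator $-L$, where $L=-\operatorname{diag}(S_i)^{-1}Q$, and observations occur at rate $w_i=\lambda/S_i$. Let $\langle\cdot,\cdot\rangle$ be the inner product with probability weights $\pi_i=p_iS_i/\bar S$.

By reversibility, $L$ is self-adjoint and non-negative. Its kernel is spanned by the constant vector $\mathbf 1$. The operator $H=L+\operatorname{diag}(w)$ is positive definite, and $H\mathbf 1=w$.

Consider a stationary cycle. No replenishment occurs during its first $\sigma$ units of capacity, and the next observation ends it. Let $\rho$ be the density, with respect to $\pi$, of the regime at capacity $\sigma$. By self-adjointness, $e^{-yH}\rho$ is the density of cycles still running at capacity $\sigma+y$. Put $g=H^{-1}\rho$. The final regime has density $wg=(H-L)g$, so stationarity means
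$$Hg=e^{-\sigma L}(H-L)g. \tag{11}$$

Rescale $\rho$ so that the mean capacity of the cycle is 1:
$$\sigma\langle\rho,\mathbf 1\rangle+\langle g,\mathbf 1\rangle=1. \tag{12}$$
Per unit capacity, the number of replenishments is then $\langle\rho,\mathbf 1\rangle=(1-\langle g,\mathbf 1\rangle)/\sigma$. The empty state has occupation density $\int_\theta^\infty e^{-yH}\rho\,\mathrm dy=e^{-\theta H}g$. Thus the time spent empty is $\langle e^{-\theta H}g,w/\lambda\rangle$, and the sediment supplied is $1-\langle e^{-\theta H}g,\mathbf 1\rangle$. Adding the three costs gives
$$J/\bar S=c+k-\big\langle g,\ \big[k-(H/\lambda-c)e^{-\theta H}\big]\mathbf 1\big\rangle. \tag{13}$$

*Step 2: diagonalization.* Put $\varepsilon=g+\sigma Hg-\mathbf 1$. By (12), $\varepsilon$ is orthogonal to $\mathbf 1$. Choose an orthonormal eigenbasis of $H$, with eigenvalues $\lambda(1+s_j)/S_0$. Let $m_j$ and $\varepsilon_j$ be the coordinates of $\mathbf 1$ and $\varepsilon$. Then $\sigma H$ has eigenvalues $v_j$, and $g$ has coordinates $(m_j+\varepsilon_j)/(1+v_j)$. By (6), equation (13) becomes (8) with
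$$Z=\sum\frac{\big(F(s)-\gamma se^{-as}\big)\,m(m+\varepsilon)}{1+v}.$$
Since $\langle\mathbf 1,H\mathbf 1\rangle=\lambda/\bar S$, we have $\gamma\sum sm^2=\gamma\,(S_0/\bar S-1)=0$. Add $\gamma\sum sm^2/(1+\ell)$ to $Z$ and use
$$\frac1{1+\ell}=\frac{1+\mu s}{1+v}. \tag{14}$$
This gives (9).

*Step 3: the constraint.* Equation (11) says that $(e^{\sigma L}-\mathrm{Id})Hg=-Lg$. For an eigenvector $\varphi$ of $\sigma L$ with eigenvalue $z>0$, it follows that $\langle\varepsilon,\varphi\rangle=(1-z/(e^z-1))\langle g,\varphi\rangle$. Equivalently,
$$\langle g,\varphi\rangle=\Big(1+\frac z{e^z-1-z}\Big)\langle\varepsilon,\varphi\rangle. \tag{15}$$
We claim that
$$1+\frac z{e^z-1-z}\ge\frac23+\frac3{2z}\qquad(z>0). \tag{16}$$
This is equivalent to $(9-2z)(e^z-1-z)\le6z^2$. For $n\ge3$, the coefficient of $z^n$ on the left is $(9-2n)/n!$. Therefore
$$\frac{(9-2z)(e^z-1-z)}{z^2}\le\frac92+\Big(\frac z2-\frac{z^4}{240}\Big)+\Big(\frac{z^2}{24}-\frac{z^3}{120}\Big)\le\frac92+\frac38\,30^{1/3}+\frac{25}{162}<6,$$
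which proves (16).

Let $L^{-1}$ denote the inverse on $\mathbf 1^\perp$. Since $L\le H$,
$$\langle\varepsilon,L^{-1}\varepsilon\rangle=\sup_f\big\{2\langle\varepsilon,f\rangle-\langle f,Lf\rangle\big\}\ge\langle\varepsilon,H^{-1}\varepsilon\rangle .$$
Together with (15) and (16), this gives
$$\langle\varepsilon,g\rangle\ge\tfrac23\langle\varepsilon,\varepsilon\rangle+\tfrac32\langle\varepsilon,(\sigma H)^{-1}\varepsilon\rangle .$$
In the eigenbasis of $H$, this reads $\sum(P(v)\varepsilon^2-m\varepsilon)/(1+v)\le0$. Adding $\sum m\varepsilon/(1+\ell)=0$ and using (14) gives (10).

*Step 4: at most two regimes.* If $I=1$, then $\varepsilon=0$. If $I=2$, then (15) gives $\varepsilon=b(g-\langle g,\mathbf 1\rangle\mathbf 1)$ for some $b\in(0,1)$. Hence
$$(1-b)g+\sigma Hg=(1-b\langle g,\mathbf 1\rangle)\mathbf 1.$$
The coefficient on the right is positive by (12). So each coordinate of $g$ has the sign of $m_j$. ∎

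#### 3.3.2 When the steady river is the most expensive

***Proposition 5***

*(i) Let $(c+d)\bar S<1$, and suppose that the constants of Section 3.3.1 satisfy*
$$a\le2\quad\text{and}\quad\gamma\ge\frac{\mu\bar F}{40}. \tag{17}$$
*Then the threshold policy $\bar y(\bar S)$ costs at most $u_0(\bar S)$ in every reversible river with mean $\bar S$. In particular, $U_{\rm rev}(\bar S)=u_0(\bar S)$.*

*(ii) If $\bar S<S^*$, then $U_{\rm rev}(\bar S)>u_0(\bar S)$.*

*(iii) Given $\bar S,\lambda>0$, the equality $U_{\rm rev}(\bar S)=u_0(\bar S)$ holds for all $c,d>0$ if and only if $\bar S\ge\lambda$.*

**(Proof of Proposition 5)**

(i) Since $\gamma>0$, we have $S_0=\bar S$. By (8), it suffices to show that $Z\ge0$. By (10), $Z\ge Z+(6\gamma/\mu)R$. Each numerator in the latter sum is
$$F(s)m(m+\varepsilon)+\gamma\Big[s(1-e^{-as})m^2+\mu s^2m^2+(6-e^{-as})sm\varepsilon+\frac{6P(v)}\mu\varepsilon^2\Big].$$
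We have $m(m+\varepsilon)\ge-\varepsilon^2/4$ and $s(1-e^{-as})\ge0$. Also $0<e^{-as}\le e^2<12$, so
$$\mu s^2m^2+(6-e^{-as})sm\varepsilon\ge\mu s^2m^2-6|sm\varepsilon|\ge-9\varepsilon^2/\mu .$$
Since $6P(v)\ge19$, the numerator is at least $(10\gamma/\mu-\bar F/4)\varepsilon^2$. This is non-negative by (17).

(ii) This follows from Proposition 2, because $\hat u(\bar S)>u_0(\bar S)$.

(iii) Let $\bar S\ge\lambda$. The case $(c+d)\bar S\ge1$ was settled in Section 3.1. Otherwise $\gamma(\bar S)>1-\lambda\bar y(\bar S)/\bar S>0$, so $S_0=\bar S$. Then $a+\ell=\lambda/\bar S\le1$. Hence $\bar F=1$ and $\gamma>1-a\ge\ell>\mu$, which gives (17).

Conversely, let $\bar S<\lambda$. As $c,d\downarrow0$, equation (2) gives $\bar y(\bar S)\to1$, and so $\gamma(\bar S)\to1-\lambda/\bar S<0$. Part (ii) then applies. ∎

#### 3.3.3 Arbitrary mean transport rate

***Proposition 6***

*For all $c,d,\lambda,\bar S>0$,*
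$$\hat u(\bar S)\le U_{\rm rev}(\bar S)\le\tfrac{67}{64}\,\hat u(\bar S).$$
*Over rivers with mean $\bar S$ and at most two regimes, the maximum of $u$ is exactly $\hat u(\bar S)$. If $(c+d)\bar S<1$, the threshold policy $\bar y(S_0)$ guarantees both upper bounds.*

**(Proof of Proposition 6)**

Proposition 2 gives the lower bounds, and we may assume $(c+d)\bar S<1$. By (10), $Z\ge Z+(\gamma/\mu)R$. Each numerator in the latter sum is
$$F(s)m(m+\varepsilon)+\gamma\Big[s(1-e^{-as})m(m+\varepsilon)+\mu s^2m^2+\frac{P(v)}\mu\varepsilon^2\Big].$$
For $s\ge0$, the square bracket is at least $-|sm\varepsilon|+\mu s^2m^2+P(v)\varepsilon^2/\mu\ge0$, and we drop it. For $s<0$, we drop only its last two terms. Thus
$$Z\ge\sum\frac{f(s)\,m(m+\varepsilon)}{1+v},\qquad f(s)=F(s)+\gamma s(1-e^{-as})\chi_{\{s<0\}}\ge0. \tag{18}$$
If $I\le2$, every term is non-negative by Proposition 4. Hence $J\le\hat u(\bar S)$.

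For general $I$, put $X=1+c/k$. For $s\ge0$, we have $f(s)\le1\le X$. For $-1<s<0$, equation (6) gives
$$f(s)\le F(-1)+\gamma e^a=1+(a+\gamma-1)e^a=X.$$
Add $XR/8\le0$ to the right side of (18), and write $r=\mu s$. By (14), $-1<r\le v$. We claim that
$$f\,m(m+\varepsilon)+\frac X8\big(P\varepsilon^2+rm\varepsilon\big)\ge-\frac{Xr^2}{32P}\,m^2\qquad(0\le f\le X).$$
The left side is affine in $f$, so it suffices to check the endpoints. For $f=0$, complete the square in $\varepsilon$. For $f=X$, the minimum over $\varepsilon$ is
$$Xm^2\Big(\frac{P-2-r/2}P-\frac{r^2}{32P}\Big),$$
and $P\ge2+r/2$ by (7). This proves the claim.

Finally, $r^2/P\le3v/2$ if $r\ge0$, and $r^2/P<1$ if $r<0$. In both cases $r^2/P\le\frac32(1+v)$. Hence $Z\ge-\frac3{64}X\sum m^2=-\frac3{64}X$. Since $kX=c+k$, equation (8) gives $J\le\frac{67}{64}(c+k)\bar S$. ∎

### 3.4 Model uncertainty

Yoshioka (2020, Section 3.3.1) treats an uncertain observation intensity and leaves the other parameters to future work. Propositions 5 and 6 allow the switching rates, the transport rates and the number of regimes all to be unknown, provided that the river is reversible with mean $\bar S$.

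Under (17), the threshold policy $\bar y(\bar S)$ and the steady river form a saddle point. In particular, when $\lambda\le\bar S<1/(c+d)$, the policy designed for the steady river is exactly minimax. When $\bar S<S^*$, the largest steady threshold $\bar y(S^*)$ is minimax within a factor $67/64$. Neither policy requires observing the flow.

## 4. Numerical illustration

We take $c=0.02$, $d=0.01$ and $\lambda=1/7$ per day, as in the application of Yoshioka (2020). Then $S^*\approx0.1419$ per day. The mean rates that Proposition 5 leaves undecided lie between $0.1418$ and $0.1420$.

**Table 1.** Long-run costs, rounded.

| $\bar S$ (1/day) | Steady river $u_0$ | Worst reversible cost $U_{\rm rev}$ | Worst cost $U$ |
|---|---|---|---|
| 0.02 | 0.0022 | 0.052 to 0.054 | 0.140 |
| 1/7 | 0.371 | 0.371 | 0.635 |
| 0.5 | 0.755 | 0.755 | 0.874 |

At the lowest rate, replacing a reversible river by its mean can understate the cost by a factor of about 24. At the other two rates it never understates the cost. Real hydrographs typically rise faster than they recede, so reversibility should be checked before the third column is used. The last column needs no such check.

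## 5. Conclusions

At a fixed mean transport rate with $(c+d)\bar S<1$, the largest long-run cost is given by (5) and is approached by periodic flushing. Among reversible rivers, flattening the flow maximizes the cost when $\bar S\ge\lambda$. Below $S^*$, an intermittent flow is more expensive than the steady one.

We have not determined $U_{\rm rev}$ exactly when (17) fails. It remains open whether the factor $67/64$ can be replaced by 1, as it can for two regimes. That would make $S^*$ the exact boundary for every choice of costs. The discounted problem is also open.

## References

Barron, Y. (2015). A fluid EOQ model with Markovian environment. *J. Appl. Probab.* 52, 473–489.

Heyman, D. P. (1982). On Ross's conjectures about queues with non-stationary Poisson arrivals. *J. Appl. Probab.* 19, 245–249.

Keilson, J. (1979). *Markov Chain Models: Rarity and Exponentiality*. Springer.

Noba, K., Yamazaki, K. (2022). On stochastic control under Poisson observations: optimality of a barrier strategy in a general Lévy model. arXiv:2210.00501.

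Pérez, J.-L., Yamazaki, K., Bensoussan, A. (2018). Optimal periodic replenishment policies for spectrally positive Lévy demand processes. arXiv:1806.09216.

Poff, N. L., et al. (1997). The natural flow regime. *BioScience* 47, 769–784.

Pólik, I., Terlaky, T. (2007). A survey of the S-lemma. *SIAM Rev.* 49, 371–418.

Ridder, A., van der Laan, E., Salomon, M. (1998). How larger demand variability may lead to lower costs in the newsvendor problem. *Oper. Res.* 46, 934–936.

Rolski, T. (1981). Queues with non-stationary input stream: Ross's conjecture. *Adv. Appl. Probab.* 13, 603–618.

Ross, S. M. (1978). Average delay in queues with non-stationary Poisson arrivals. *J. Appl. Probab.* 15, 602–609.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Shmalo, Y. (2026). Finite-state counterexamples to Ross's second queueing conjecture. arXiv:2609.25084.

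Wang, H. (2001). Some control problems with random intervention times. *Adv. Appl. Probab.* 33, 404–422.

Yoshioka, H. (2020). River environmental restoration based on random observations of a non-smooth stochastic dynamical system. arXiv:2005.04817.

Yoshioka, H., Tsujimura, M. (2021). Hamilton–Jacobi–Bellman–Isaacs equation for rational inattention in the long-run management of river environments under uncertainty. arXiv:2107.12526.

Yoshioka, H., Tsujimura, M., Hamagami, K., Yaegashi, Y., Yoshioka, Y. (2020a). HJB and Fokker–Planck equations for river environmental management based on stochastic impulse control with discrete and random observation. arXiv:2009.00184.

Yoshioka, H., Tsujimura, M., Yaegashi, Y. (2020b). Analytical and numerical solutions to ergodic control problems arising in environmental management. arXiv:2012.14087.

Yoshioka, H., Yaegashi, Y. (2020). Stochastic impulse control of non-smooth dynamics with partial observation and execution delay: application to an environmental restoration problem. arXiv:2006.16034.
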